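\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,dsfont,enumitem,hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\one}{\mathds{1}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\Lin}{\mathsf{L}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\Hmin}{H_{\min}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Degradable channels, guessing probabilities,\\
and statistical morphisms: a proof without teleportation}
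\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Buscemi showed that a finite-dimensional quantum channel is less noisy than
another, in the sense of conditional min-entropy, exactly when a statistical
morphism turns the first into the second. The comparison characterizes
degradability if the outputs of the second channel commute, or if it is made
with an ancilla as large as the output of the second channel. We give a short
common proof of these statements. A hyperplane that separates the target from
single Kraus operators gives an operator inequality, and this inequality bounds
all decoders at once. The step in earlier proofs that converts a decoder into a
quantum channel, by teleportation or by Choi's theorem, is then not needed.
\end{abstract}

\section{Introduction}

A receiver cannot guess a message better by first passing the signal through
more noise. Conversely, suppose that one channel is never worse than another
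for guessing, however the message is encoded. Is the second channel then a
noisy version of the first? The analogous question for Shannon entropy has a
negative answer~\cite{KM}. For guessing probability, that is, for conditional
min-entropy, Buscemi~\cite{B16} gives an answer in three parts, valid in finite
dimensions:
\begin{itemize}
\item if the outputs of the second channel commute, the comparison is
equivalent to degradability;
\item in general, it is equivalent to the existence of a weaker kind of
post-processing, called a \emph{statistical morphism};
\item if it is made with an ancilla as large as the output of the second
channel, it is again equivalent to degradability.
\end{itemize}
These statements descend from Blackwell's theorem~\cite{Blackwell} and its
quantum versions~\cite{Shmaya,Chefles,B12}. Our aim is a simpler proof of all
three, with the same hypotheses and conclusions.

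We know of two routes to them. The first~\cite{B12,B16,B18} uses convex
separation to show that every measurement after the second channel can be
simulated after the first. It builds the morphism from an informationally
complete measurement and its dual frame. It then builds the degrading channel
by running teleportation with a simulated Bell measurement. The second route,
due to Jen\v{c}ov\'a~\cite{J15,J16}, is the closest to ours. She applies the
minimax theorem to the set of channels, and identifies the resulting optimum
with a guessing probability by averaging an arbitrary decoder into a Choi
matrix. Her theorem is a quantitative one, in diamond norm, which we do not
reprove. The norms can be dropped in the exact case, but both routes still have
to make a channel out of a decoder and check that it is completely positive and
trace-preserving.

We avoid this step by separating from a different convex set. Its generators
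are \emph{single Kraus operators}, and trace preservation is recorded as one
more coordinate. The separating hyperplane is then an operator inequality whose
right-hand side, $\one\otimes Y$, is unaffected by any unitary encoding on the
ancilla. It therefore bounds the success of every decoder, with no need to
examine the decoder. The diagonal blocks of this inequality give the two
statements without ancilla, and its unitary conjugates give the third. Apart
from linear algebra, the proof uses only one application of convex separation.
It needs no teleportation, twirling identity, dual frame, or representation
theorem for completely positive maps.

Several ingredients are borrowed. The statement of Lemma~\ref{lem:witness} is
the alternative for a semidefinite feasibility problem, and is known in closely
related forms; compare~\cite{HJRW} and~\cite[Theorem~1]{Gour}.
Lemma~\ref{lem:bound} combines the shift used by Chefles~\cite{Chefles} with
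the elementary half of the Yuen--Kennedy--Lax conditions~\cite{YKL}. The
ensemble in Section~\ref{sec:quantum} is that of dense coding~\cite{BW}, and
Jen\v{c}ov\'a uses it too~\cite[Proposition~2]{J15}. What we contribute is the
direct passage from Kraus operators to the three equivalences. Both lemmas are
proved in full.

Section~\ref{sec:notation} collects the definitions, and
Section~\ref{sec:lemmas} proves the two lemmas. Section~\ref{sec:semi} treats
commuting outputs and statistical morphisms, and Section~\ref{sec:quantum}
treats the comparison with an ancilla. Section~\ref{sec:concl} contains closing
comments, and Appendix~\ref{app:approx} gives an approximate version for
classical inputs and commuting target states.

\section{Notation and definitions}\label{sec:notation}

Alphabets are finite and Hilbert spaces have finite dimension throughout.
\begin{itemize}
\item A system $Q$ has Hilbert space $\sH_Q$, of dimension $d_Q$, and operator
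algebra $\Lin(\sH_Q)$. A \textbf{state} is a positive semidefinite operator of
trace one. The states span $\Lin(\sH_Q)$.
\item A \textbf{POVM} is a finite family $P^u\ge0$ with $\sum_uP^u=\one$. An
\textbf{ensemble} is a finite family $A^u\ge0$ with $\sum_u\Tr[A^u]=1$; thus
$A^u=q(u)\rho^u$ for a probability distribution $q$ and states $\rho^u$.
\item A \textbf{channel} is a completely positive trace-preserving linear map.
Its trace dual is marked by a star, and takes POVMs to POVMs. A linear map is
\textbf{Hermitian} if it takes Hermitian operators to Hermitian operators.
\item We always compare two channels $\mN:\Lin(\sH_Q)\to\Lin(\sH_R)$ and
$\mN':\Lin(\sH_Q)\to\Lin(\sH_S)$. We put $d=d_S$, and $S'$ is a copy of $S$.
\item For an orthonormal basis $\ket0,\dots,\ket{d-1}$ of $\sH_S$, which we are
free to choose, we put $\ket\Omega=\sum_j\ket j_{S'}\ket j_S$. With the
transpose taken in this basis,
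\begin{equation}\label{eq:omega}
\bra\Omega E\otimes F\ket\Omega=\Tr[E^TF].
\end{equation}
\item By \textbf{separation} we mean the following facts about a
finite-dimensional real vector space
\cite[Theorem~17.2 and Corollary~11.4.2]{Rock}. The convex hull of a compact
set is compact. If $C$ and $C'$ are disjoint nonempty compact convex sets,
there are a linear functional $f$ and a number $c$ with $f\le c$ on $C$ and
$f>c$ on $C'$.
\end{itemize}

\subsection{The orderings}

For a finite family $A=\{A^u\}$ of Hermitian operators on $\sH_Q$, let
\[
G(\mN,A)=\max_{P}\sum_u\Tr[\mN(A^u)\,P^u],
\]
where $P$ ranges over POVMs on $\sH_R$. If $A$ is an ensemble, this is the
optimal probability of guessing the label $U$ from the output $R$, and it
equals $2^{-\Hmin(U|R)}$~\cite{KRS}. The last identity serves only to restate
the next definition in entropic terms.

\begin{definition}[Less noisy for min-entropy]
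We write $\mN\succeq\mN'$ if $G(\mN,A)\ge G(\mN',A)$ for every ensemble $A$ on
$\sH_Q$; equivalently, if $\Hmin(U|R)\le\Hmin(U|S)$ for every input ensemble.
\end{definition}

\begin{definition}[Degradability]
$\mN$ is \emph{degradable} into $\mN'$ if $\mN'=\mT\circ\mN$ for some channel
$\mT$.
\end{definition}

\begin{definition}[Statistical morphisms~\cite{B12,B16}]
A linear map $\mL:\Lin(\sH_R)\to\Lin(\sH_S)$ is a \emph{statistical morphism}
of $\mN$ if to each POVM $\{\bar P^u\}$ on $\sH_S$ there corresponds a POVM
$\{P^u\}$ on $\sH_R$ with
$\Tr[(\mL\circ\mN)(\rho)\,\bar P^u]=\Tr[\mN(\rho)\,P^u]$ for all $u$ and all
states $\rho$.
\end{definition}

\begin{remark}[Data processing]\label{rem:easy}
If $\mL$ is a statistical morphism of $\mN$ and $\mN'=\mL\circ\mN$, then every
decoder for $\mN'$ is matched by one for $\mN$, so $\mN\succeq\mN'$. This
applies in particular when $\mL$ is a channel, with $P^u=\mL^*(\bar P^u)$.
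\end{remark}

\begin{remark}[Classical inputs and outputs]\label{rem:cq}
We identify a classical-to-quantum (cq) channel $x\mapsto\sigma^x$ with the
channel $\rho\mapsto\sum_x\bra x\rho\ket x\,\sigma^x$. An input ensemble
$\{q(u)\rho^u\}$ then enters only through $q(u)$ and
$q(x|u)=\bra x\rho^u\ket x$, and all such distributions occur. The tensor
product of two cq-channels is the cq-channel of product states. A classical
channel $p(y|x)$ is the cq-channel with $\sigma^x=\sum_yp(y|x)\proj y$. If a
channel $\mT$ degrades one classical channel into another, then so does the
stochastic matrix $t(z|y)=\bra z\mT(\proj y)\ket z$. The theorems below
therefore contain their cq and classical versions.
\end{remark}

\section{Two basic lemmas}\label{sec:lemmas}

The first lemma is all that we shall take from the hypothesis
$\mN\succeq\mN'$.

\begin{lemma}\label{lem:bound}
Suppose that $\mN\succeq\mN'$, and let $A^u$ and $Z$ be Hermitian operators
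with $\mN(A^u)\le Z$ for all $u$. Then every POVM $\{\bar P^u\}$ on $\sH_S$
satisfies
\[
\sum_u\Tr[\mN'(A^u)\,\bar P^u]\le\Tr[Z].
\]
\end{lemma}

\begin{proof}
Adding $c\one$ to every $A^u$ adds $c\,d_Q$ to both $G(\mN,A)$ and $G(\mN',A)$.
For large $c$ the shifted family is a positive multiple of an ensemble, so
$G(\mN',A)\le G(\mN,A)$. Hence
\[
\sum_u\Tr[\mN'(A^u)\,\bar P^u]\le G(\mN',A)\le G(\mN,A)
\le\max_P\sum_u\Tr[Z\,P^u]=\Tr[Z].\qedhere
\]
\end{proof}

The second lemma describes a failure of degradability.

\begin{lemma}\label{lem:witness}
If $\mN$ is not degradable into $\mN'$, there are Hermitian operators $B$ on
$\sH_{S'}\otimes\sH_Q$ and $Y$ on $\sH_R$ such that
\begin{align}
(\id\otimes\mN)(B)&\le\one\otimes Y,\label{eq:upper}\\
\bra\Omega(\id\otimes\mN')(B)\ket\Omega&>\Tr[Y].\label{eq:lower}
\end{align}
\end{lemma}

\begin{proof}
Take finitely many states $\rho^x$ that span $\Lin(\sH_Q)$, and put
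$\sigma^x=\mN(\rho^x)$ and $\tau^x=\mN'(\rho^x)$. Let $C$ be the convex hull of
the compact set of tuples
\[
t(K)=\big(K^\dag K,\ (K\sigma^xK^\dag)_x\big),\qquad
K:\sH_R\to\sH_S,\quad\Tr[K^\dag K]=d_R.
\]
The tuple $t_0=(\one,(\tau^x)_x)$ is not in $C$. Indeed, if $t_0$ were a convex
combination $\sum_ip_i\,t(K_i)$, then $\sum_ip_iK_i(\cdot)K_i^\dag$ would be a
channel degrading $\mN$ into $\mN'$. Separation gives a linear functional $f$
with $f\le c$ on $C$ and $f(t_0)>c$. By~\eqref{eq:omega}, like any real linear
functional on tuples of Hermitian operators, it has the form
\[
f\big(F,(F^x)_x\big)=\sum_x\bra\Omega B^x\otimes F^x\ket\Omega-\Tr[YF]
\]
with $B^x$ and $Y$ Hermitian. Since $\Tr[F]=d_R$ both on $C$ and at $t_0$, we
can make $c=0$ by adding $c\one/d_R$ to $Y$.

Put $B=\sum_xB^x\otimes\rho^x$. Then $f(t_0)>0$ is~\eqref{eq:lower}, while
$f(t(K))\le0$ reads
\[
\bra v\big((\id\otimes\mN)(B)-\one\otimes Y\big)\ket v\le0,\qquad
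\ket v=(\one\otimes K^\dag)\ket\Omega=\sum_j\ket j\otimes K^\dag\ket j .
\]
Every vector of $\sH_{S'}\otimes\sH_R$ is a multiple of such a $\ket v$, which
proves~\eqref{eq:upper}.
\end{proof}

\section{First application: comparison without an ancilla}\label{sec:semi}

\subsection{The semiclassical and classical cases}

By Remark~\ref{rem:cq}, the following theorem covers Corollaries~1--3
of~\cite{B16}. Here and below we use the numbering of the arXiv version.

\begin{theorem}\label{thm:semi}
Let $\mN$ and $\mN'$ be channels with the same input, and suppose that the
output states of $\mN'$ commute with one another. The following are equivalent:
\begin{enumerate}[label=\roman*)]
\item $\mN\succeq\mN'$;
\item $\mN$ is degradable into $\mN'$.
\end{enumerate}
\end{theorem}

\begin{proof}
Remark~\ref{rem:easy} shows that (ii) implies (i). Suppose that (i) holds and
(ii) fails. Choose the basis $\{\ket j\}$ so that all outputs of $\mN'$ are
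diagonal, and take $B=\sum_{j,k}\ket j\bra k\otimes B_{jk}$ and $Y$ from
Lemma~\ref{lem:witness}. The diagonal blocks of~\eqref{eq:upper} are
$\mN(B_{jj})\le Y$. Lemma~\ref{lem:bound}, with the POVM $\{\proj j\}$, gives
\[
\bra\Omega(\id\otimes\mN')(B)\ket\Omega
=\sum_{j,k}\bra j\mN'(B_{jk})\ket k
=\sum_j\bra j\mN'(B_{jj})\ket j\le\Tr[Y],
\]
which contradicts~\eqref{eq:lower}.
\end{proof}

\subsection{Statistical morphisms}

Any channel has commuting outputs once it is followed by a measurement. This
gives the general equivalence, Propositions~1 and~2 of~\cite{B16}.

\begin{theorem}\label{thm:morphism}
For any two channels $\mN$ and $\mN'$ with the same input, the following are
equivalent:
\begin{enumerate}[label=\roman*)]
\item $\mN\succeq\mN'$;
\item $\mN'=\mL\circ\mN$ for a statistical morphism $\mL$ of $\mN$ that is
Hermitian and trace-preserving on all of $\Lin(\sH_R)$.
\end{enumerate}
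\end{theorem}

\begin{proof}
Remark~\ref{rem:easy} shows that (ii) implies (i). Assume (i). Given a POVM
$\{\bar P^u\}$ on $\sH_S$, let $\mM(F)=\sum_u\Tr[F\bar P^u]\proj u$ be its
measurement channel. Then $\mN\succeq\mN'\succeq\mM\circ\mN'$, so
Theorem~\ref{thm:semi} gives a channel $\mT$ with
$\mM\circ\mN'=\mT\circ\mN$. The POVM $P^u=\mT^*(\proj u)$ satisfies
\begin{equation}\label{eq:simulate}
\Tr[\mN'(A)\,\bar P^u]=\Tr[\mN(A)\,P^u]
\qquad\text{for all $u$ and all }A\in\Lin(\sH_Q).
\end{equation}
Since $\{\bar P^u\}$ was arbitrary, $\mN(A)=0$ implies $\mN'(A)=0$. Thus
$\mL(\mN(A))=\mN'(A)$ defines a linear map on the range of $\mN$.

Choose a basis of this range made of output states of $\mN$, and complete it
with further states to a basis of $\Lin(\sH_R)$. Extend $\mL$ by sending the
added states to any fixed state of $S$. Now $\mL$ takes a basis of states to
states, so it is trace-preserving. It is Hermitian because Hermitian operators
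have real coordinates in that basis. It is a statistical morphism
by~\eqref{eq:simulate}.
\end{proof}

\section{Second application: the fully quantum case}\label{sec:quantum}

Corollary~4 of~\cite{B16} is the case $\mD=\id_{S'}$ of the next theorem.
Corollary~5 is the case in which $\mD$, $\mN$ and $\mN'$ are cq-channels. The
formulation with a surjective channel $\mD$ appears
in~\cite[Theorem~2]{J16}; see also the comment after Lemma~2 in~\cite{B16}.

\begin{theorem}\label{thm:quantum}
Let $\mN$ and $\mN'$ be channels with the same input, and let $\mD$ be any
channel whose range is all of $\Lin(\sH_{S'})$, where $S'$ is a copy of the
output of $\mN'$. The following are equivalent:
\begin{enumerate}[label=\roman*)]
\item $\mD\otimes\mN\succeq\mD\otimes\mN'$;
\item $\mN$ is degradable into $\mN'$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\mN'=\mT\circ\mN$, then Remark~\ref{rem:easy}, applied to $\id\otimes\mT$,
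gives (i). Suppose that (i) holds and (ii) fails, and take $B$ and $Y$ from
Lemma~\ref{lem:witness}.

For $u=(a,b)\in\mathbb Z_d^2$, let $W_u$ be the unitary on $\sH_{S'}$ given by
$W_u\ket j=e^{2\pi ibj/d}\ket{j+a\bmod d}$. Since
$\Tr[W_u^\dag W_{u'}]=d\,\delta_{u,u'}$, the $d^2$ Bell vectors
$\ket{\Phi_u}=d^{-1/2}(W_u\otimes\one)\ket\Omega$ are an orthonormal basis of
$\sH_{S'}\otimes\sH_S$. As $\mD$ is onto, there are operators $A^u$ with
\[
(\mD\otimes\id)(A^u)=(W_u\otimes\one)\,B\,(W_u\otimes\one)^\dag,
\]
and we may replace them by their Hermitian parts.

Conjugating~\eqref{eq:upper} by $W_u\otimes\one$ gives
$(\mD\otimes\mN)(A^u)\le\one\otimes Y$ for every $u$. Apply
Lemma~\ref{lem:bound} to the two channels in (i), with the POVM
$\{\proj{\Phi_u}\}$:
\[
d\,\bra\Omega(\id\otimes\mN')(B)\ket\Omega
=\sum_u\bra{\Phi_u}(\mD\otimes\mN')(A^u)\ket{\Phi_u}
\le\Tr[\one\otimes Y]=d\,\Tr[Y].
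\]
The first equality holds because $W_u$ cancels in each of the $d^2$ terms,
leaving a factor $1/d$. This contradicts~\eqref{eq:lower}.
\end{proof}

\section{Conclusions}\label{sec:concl}

All the exact equivalences of~\cite{B16} follow from the pair of
inequalities~\eqref{eq:upper} and~\eqref{eq:lower}. The first limits every
receiver of $\mN$. The second says that a receiver of $\mN'$ exceeds this limit
with a fixed measurement: the common eigenbasis when the outputs commute, and
the Bell basis when the ancilla is present.

The logical order also changes. In~\cite{B16}, degrading channels are obtained
by extending statistical morphisms. Here both degradability theorems come
straight from the two lemmas, and the theorem on statistical morphisms follows
from the commuting case.

\appendix

\section{Commuting outputs: an approximate version}\label{app:approx}

To allow an error in the comparison, it is enough to enlarge the point $t_0$ to
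a convex set. For estimates under a differently normalized hypothesis,
see~\cite{J15}.

\begin{theorem}
Let $\mN$ and $\mN'$ be the cq-channels $x\mapsto\sigma^x$ and
$x\mapsto\tau^x$, where the $\tau^x$ commute, and let $\epsilon\ge0$. If
$G(\mN',A)\le G(\mN,A)+\epsilon$ for every ensemble $A$, then there is a
channel $\mT$ with $\|\mT(\sigma^x)-\tau^x\|_1\le2d_S\,\epsilon$ for all $x$.
\end{theorem}

\begin{proof}
Choose a basis in which the $\tau^x$ are diagonal. Define $C$ from the
$\sigma^x$ as in Lemma~\ref{lem:witness}. Let $C'$ be the compact convex set of
tuples $\big(\one,(\tau^x+d\epsilon(\alpha^x-\beta^x))_x\big)$, where
$\alpha^x$ and $\beta^x$ range over the states of $S$. A point of $C\cap C'$
gives the required channel. If there is no such point, the argument of
Lemma~\ref{lem:witness}, followed by minimization over $\alpha^x$ and
$\beta^x$, gives Hermitian $B^x$ and $Y$ with
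\[
\sum_xB^x\otimes\sigma^x\le\one\otimes Y,\qquad
\sum_x\bra\Omega B^x\otimes\tau^x\ket\Omega
>\Tr[Y]+d\epsilon\sum_x\big(\lambda_{\max}(B^x)-\lambda_{\min}(B^x)\big).
\]
Both inequalities survive if we add $c_x\one$ to each $B^x$ and
$\sum_xc_x\sigma^x$ to $Y$. We may thus assume $\lambda_{\min}(B^x)=0$, and
then $d\,\lambda_{\max}(B^x)\ge\Tr[B^x]$. The operators
$A^j=\sum_x\bra jB^x\ket j\,\proj x$ are positive semidefinite, have total
trace $m=\sum_x\Tr[B^x]$, and satisfy $\mN(A^j)\le Y$. Using the POVM
$\{\proj j\}$ after $\mN'$, we get
\[
G(\mN',A)>\Tr[Y]+\epsilon m\ge G(\mN,A)+\epsilon m .
\]
This is impossible if $m=0$. If $m>0$, it contradicts the hypothesis for the
ensemble $\{A^j/m\}$.
\end{proof}

For classical channels $p(y|x)$ and $p'(z|x)$ the bound is
$2|\mathcal Z|\epsilon$. The appendix of the arXiv version of~\cite{B16} prints
$2|\mathcal X|\epsilon$. The sum estimated there runs over $\mathcal Z$, so
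that argument also gives $2|\mathcal Z|\epsilon$; we make no claim about the
constant as printed.

\end{document}
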